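\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Collaborative Inference over Wireless Channels\\ that Reveals Only the Label}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In wireless collaborative inference, $K$ edge devices observe a common target, and a server classifies it from the superposition of their signals. Feature differential privacy protects each view, but it lets the server recover the pooled feature of the target. We ask whether the server can be told the class label and nothing else, and at what cost in energy. Over orthogonal links this is known to be impossible without a shared secret key. We show that over the Gaussian multiple-access channel, with views that are i.i.d.\ given the target, it is possible without any key. This holds for every classifier with a margin and every positive participation probability. Each device sends at most one symbol, whose received energy is at most $16\pi^2/\log K$ times the noise variance. For a linear classifier and participation probability above $1/2$, the error and the leakage are polynomially small in $K$. We prove that this energy is nearly optimal: every one-shot keyless scheme with such a guarantee needs peak energy $\Omega\big(1/(\log K\,(\log\log K)^2)\big)$, whatever its bandwidth. Under feature differential privacy alone, energy $K^{-2+o(1)}$ suffices. Hiding everything but the label therefore reduces the gain of coherent combining from about $K^2$ to about $\log K$.
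\end{abstract}

\section{Introduction}

Future wireless networks are expected to run sensing and recognition tasks at the edge. In collaborative inference, several devices extract features from their views of a target, the wireless channel adds these features, and a server applies a classifier to the result \cite{yilmaz,liu}. The target is often a person, and the features describe that person in far more detail than the task requires.

Seif, Nie, Goldsmith and Poor \cite{seif} addressed this risk with \textit{feature differential privacy} (DP), which limits the influence of any one device on the received signal. However, all devices look at the same target, so changing the target changes every feature at once. The server in \cite{seif} estimates the pooled feature by design, and with it every attribute that this feature carries. A server that should only detect a fall may also learn who fell.

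We study the strongest protection compatible with classification: two targets with the same label should produce almost the same received signal. We call this \textit{label-only} privacy, and we answer two questions about it: 1) whether superposition can provide it without keys, interaction or a trusted party, and 2) how much energy each device must spend.

\subsection{More Related Works}

Superposition and receiver noise are known to improve the DP parameters of analog aggregation \cite{seiftandon,simeone,yilmaz,seif}. Sun and Tay \cite{sun} examine the difference between protecting sensor data and protecting a private hypothesis about the observed phenomenon.

The privacy requirement that we use is that of \textit{secure distributed hypothesis testing}, studied by Kurri, Narayanan, Prabhakaran and Sahasranand \cite{kurri}. They show that it cannot be met, even for simple hypothesis classes, when clients send separate messages to the server. They obtain positive results by giving the clients a shared secret key.

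The closest keyless results concern additive randomized encodings \cite{halevi}. Bitansky, Erabelli, Garg and Ishai \cite{bitansky} proved that every finite function can be computed with statistical security from the exact sum, in a finite group, of the encodings of all parties. In view of their theorem, one expects label-only inference to be feasible at high signal-to-noise ratio with full participation. Here devices drop out at random and each signal tends to zero relative to the noise, so no exact sum is available. Our construction is different, and it uses the randomness of the views in an essential way. We know of no earlier energy converse for this problem.

Several of our tools are borrowed. Masking by wide lattice noise, analyzed through Poisson summation, appears in lattice cryptography \cite{micciancio} and in secure compute-and-forward \cite{vatedka}. We use classical approximation by ridge polynomials \cite{pinkus}. Our converse passes from low-degree polynomial tests to total variation, a theme studied for other models in \cite{wein,hsieh}.

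\subsection{Contributions}

We first give a transmission scheme in which the channel itself evaluates the classifier. Adding independent signals multiplies their characteristic functions, and we arrange for this product to approximate the indicator of a class. The scheme has vanishing error and leakage at energy $O(1/\log K)$.

We then prove a converse for all one-shot schemes with a peak energy constraint. It allows nonlinear and device-specific encoders, local feature-aware participation, public randomness and unlimited bandwidth. For linear classifiers with polynomially small leakage and participation probability above $1/2$, the two bounds match up to a factor $O((\log\log K)^2)$. For general classifiers they show that the optimal energy is $K^{-o(1)}$.

\subsection{Paper Organization}

Section \ref{sec:model} sets up the model. Section \ref{sec:main} states the main theorems and describes the scheme. Section \ref{sec:ach} analyzes its accuracy and leakage, Section \ref{sec:conv} gives the converse, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

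\textbf{Notation:} Vectors and matrices are bold, and $[K]=\{1,\dots,K\}$. Logarithms are natural and $\ii=\sqrt{-1}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ for the $L^1$ norm, $\TV$ for total variation distance, and $\preceq$ for the semidefinite order. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\section{System Model \& Problem Statement}\label{sec:model}

\subsection{Communication Channel Model}

As in \cite{seif}, $K$ devices share a Gaussian multiple-access channel. Over $n$ channel uses the server receives
\begin{align}
\mathbf y=\sum_{k=1}^K\mathbf s_k+\mathbf m,\qquad \mathbf s_k=\tau_kh_k\mathbf x_k,\qquad \mathbf m\sim\mathcal N(\mathbf 0,\mathbf I_n).
\end{align}
Here $\mathbf x_k$ is the signal of device $k$, and $h_k>0$ is its gain, which it knows and can invert. The variables $\tau_k\sim\operatorname{Bern}(p)$ indicate participation. They are independent, and the server does not observe them. A scheme has \textit{peak energy} $E$ if $\|\mathbf s_k\|^2\le E$ always holds for every $k$. This is the peak power constraint of \cite{seif}, measured at the receiver in units of the noise variance.

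\subsection{Distributed Inference Model}

Features are clipped to the unit ball $\mathcal B\subset\mathbb R^d$. A target determines a distribution $Q$ on $\mathcal B$, which accounts for random viewpoints and sensing noise. Given the target, the features $\mathbf f_1,\dots,\mathbf f_K$ are i.i.d.\ with law $Q$. Average pooling converges to
\begin{align}
\mathbf f^*=\Ex_{\mathbf f\sim Q}[\mathbf f].
\end{align}
The task is given by $L\ge2$ nonempty, pairwise disjoint, compact sets $\mathcal R_1,\dots,\mathcal R_L\subset\mathcal B$, where $\mathcal R_1$ has nonempty interior. We say that $Q$ \textit{has label} $\ell$ if $\mathbf f^*\in\mathcal R_\ell$. For a pre-trained classifier, $\mathcal R_\ell$ is the closure of the set of pooled features assigned to class $\ell$ with a fixed positive margin. For a linear classifier these sets are convex. The task and $p$ stay fixed as $K$ grows.

A \textit{scheme} consists of a block length $n$, randomized encoders $\mathbf f_k\mapsto\mathbf x_k$, and a decoder. The encoders use independent private randomness. All parties, including the server, may also see a public random variable $U$ that is independent of everything else. We write $P_Q$ for the law of $(U,\mathbf y)$. The \textit{error} of a scheme is its worst-case probability of a wrong decision over all $Q$ that have a label.

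\noindent\textbf{Privacy Threat Model}: The server is honest but curious, and has unlimited computing power.

\begin{definition}[Label-only privacy, cf.\ \cite{kurri}]
A scheme has \textit{leakage} at most $\delta$ if $\TV(P_Q,P_{Q'})\le\delta$ whenever $Q$ and $Q'$ have the same label. We denote by $E^*_K(\delta)$ the infimum of the peak energies of schemes whose error and leakage are both at most $\delta$.
\end{definition}

Under this definition, the observation of the server can be simulated to within $\delta$ from the label alone.

\section{Main Results \& Discussions}\label{sec:main}

\subsection{The Energy Cost of Label-Only Privacy}

\begin{theorem}[Energy Law]\label{thm:law}
Let the sets $\mathcal R_\ell$ be convex and let $p>1/2$. There is $b_0>0$ such that, for every $b\in(0,b_0]$ and all large $K$,
\begin{align}
\frac{c}{\log K\,(\log\log K)^2}\;\le\;E_K^*(K^{-b})\;\le\;\frac{16\pi^2}{\log K}.
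\end{align}
The lower bound holds for every task, every $p$ and every $b>0$.
\end{theorem}

\begin{theorem}[Arbitrary Classifiers]\label{thm:all}
For every task and every $p\in(0,1]$, there is a sequence $\delta_K\to0$ with $E^*_K(\delta_K)\le16\pi^2/\log K$. Conversely, $E_K^*(\delta_K)\ge K^{-o(1)}$ for every sequence $\delta_K\to0$.
\end{theorem}

\begin{remark}[Feature DP alone]
Without the leakage requirement, the optimal energy for error $K^{-b}$ is $K^{-2+o(1)}$. Let $h_k\mathbf x_k=\sqrt E\,\mathbf f_k$, and decode to the set nearest to $\mathbf y/(pK\sqrt E)$. By Hoeffding's inequality and the Gaussian tail bound, $E=O(K^{-2}\log K)$ suffices. The receiver noise acts as a Gaussian mechanism \cite{dwork} and gives $(\epsilon,\delta')$-feature DP with $\epsilon=\sqrt{2E\log(1.25/\delta')}$, whenever this is below one. Conversely, for any scheme, $P_Q$ is within $K\sqrt E$ of the law of $(U,\mathbf m)$, so $E=\Omega(K^{-2})$.
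\end{remark}

\subsection{Proposed Transmission Scheme}

Define the lattice spacing, the corresponding frequency, and its attenuation by the noise as
\begin{align}
a=\sqrt E,\qquad\omega=2\pi/a,\qquad\eta=e^{-\omega^2/2}=e^{-2\pi^2/E}.
\end{align}

\begin{definition}[Factors and indicators]
A \textit{factor} is an affine function $\lambda:\mathbb R^d\to\mathbb C$ that maps $\mathcal B$ into
\[
\mathcal D_p=\{z\in\mathbb C:\ |\operatorname{Re}z-(1-p)|+|\operatorname{Im}z|\le p\}.
\]
For $\rho\in(0,1]$, a \textit{$(J,\rho,\zeta)$-indicator} of class $\ell$ is a product $G$ of at most $J$ factors such that
\[
\big|G(\mathbf f)-\rho\,\mathbb I(\mathbf f\in\mathcal R_\ell)\big|\le\rho\zeta\qquad\text{for all }\mathbf f\in\mathcal R_1\cup\dots\cup\mathcal R_L.
\]
\end{definition}

The scheme uses a $(J,\rho_\ell,\zeta)$-indicator $G_\ell$ for each class, a number $A\ge1$, and a positive integer $N$.

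\smallskip
\noindent$(1)$ \textbf{Slot assignment.} Class $\ell$ gets $n_\ell=\lceil A/(\eta\rho_\ell)^2\rceil$ channel uses, called slots, and $n=\sum_\ell n_\ell$. Each slot of class $\ell$ gets $N$ masking devices and one signaling device for each factor of $G_\ell$. No device serves in two slots, and unassigned devices stay silent.

\smallskip
\noindent$(2)$ \textbf{Feature encoding.} A signaling device $k$ with factor $\lambda$ writes $\lambda(\mathbf f_k)=1-p+p(u+\ii v)$, so that $|u|+|v|\le1$. Let $r=(1-|u|-|v|)/2$ and $x^\pm=\max(\pm x,0)$. The device sets
\[
h_kx_k=0,\ \tfrac a2,\ \tfrac a4,\ -\tfrac a4\qquad\text{with probabilities}\qquad u^++r,\ u^-+r,\ v^+,\ v^-.
\]
These symbols have phases $e^{\ii\omega h_kx_k}=1,-1,\ii,-\ii$. Averaging also over $\tau_k$, and then over $\mathbf f_k$, gives
\begin{align}
\Ex[e^{\ii\omega s_k}\mid\mathbf f_k]=\lambda(\mathbf f_k),\qquad\Ex[e^{\ii\omega s_k}]=\lambda(\mathbf f^*).\label{eq:factor}
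\end{align}

\noindent$(3)$ \textbf{Lattice masking.} A masking device sets $h_kx_k=0,a,-a$ with probabilities $\frac12,\frac14,\frac14$.

\smallskip
\noindent$(4)$ \textbf{Decoding at the server.} For each class $\ell$, the server averages $\cos(\omega y)/(\eta\rho_\ell)$ over the outputs $y$ of its slots. It announces the class with the largest average.

\begin{remark}
The mask hides almost everything about a slot except $y$ modulo $a$. The receiver noise then suppresses all harmonics of this residue relative to the first. By \eqref{eq:factor} and independence, the first harmonic equals $\eta G_\ell(\mathbf f^*)$, which is nearly a function of the label.
\end{remark}

\section{Classification Accuracy and Privacy Leakage}\label{sec:ach}

We first bound the error and leakage in terms of the indicators, and then show that good indicators exist.

\begin{theorem}[Accuracy and Privacy Guarantee]\label{thm:scheme}
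Suppose that $\eta\le1/4$, $\zeta\le1/4$ and $K\ge n(N+J)$. Put
\[
\kappa=n\left[2\eta^4+\frac{J+1+E^{-1/2}}{\sqrt{pN}}\right].
\]
The scheme has peak energy $E$, error at most $Le^{-A/32}+\kappa$, and leakage at most $4\zeta\sqrt{LA}+2\kappa$.
\end{theorem}

\begin{lemma}[Existence of Indicators]\label{lem:ind}
Let $0<\zeta\le1/4$.
\begin{enumerate}
\item For every task and every $p\in(0,1]$, each class has a $(J,\rho,\zeta)$-indicator for some $J$ and $\rho$.
\item If the sets $\mathcal R_\ell$ are convex and $p>1/2$, one can take $J\le C_0\log(1/\zeta)$ and $\rho\ge\zeta^{C_0}$, where $C_0\ge1$ depends only on the task and $p$.
\end{enumerate}
\end{lemma}

These statements are proved in Appendices \ref{app:scheme} and \ref{app:ind}.

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:law} and \ref{thm:all}]
Take $E=16\pi^2/\log K$, so that $\eta=K^{-1/8}$, and take $N=\lceil K^{0.7}\rceil$. Suppose that $A$, $J$ and all $1/\rho_\ell$ are at most $K^{0.01}$. Then $n\le2LK^{0.28}$. Hence $n(N+J)\le K$ for large $K$, and $\kappa=O(K^{-0.06})$.

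For Theorem \ref{thm:law}, use part 2 of Lemma \ref{lem:ind} with $b_0=1/(200C_0)$ and $\zeta=K^{-2b_0}$, and let $A=32\log K$. The supposition holds for large $K$. The error and leakage are $O(K^{-2b_0}\sqrt{\log K})$, which is eventually below $K^{-b_0}$.

For Theorem \ref{thm:all}, fix $\delta>0$. Choose $A$ with $Le^{-A/32}\le\delta/2$, and then $\zeta\le1/4$ with $4\zeta\sqrt{LA}\le\delta/2$. Part 1 of Lemma \ref{lem:ind} gives indicators that do not depend on $K$. The error and leakage are therefore at most $\delta$ for all large $K$. Letting $\delta$ decrease slowly with $K$ completes the proof.
\end{proof}

\begin{remark}
With these parameters the scheme also satisfies $(0,O(K^{-1/8}))$-feature DP for worst-case features. Removing a device affects one slot. By the argument of Appendix \ref{app:scheme}, for any fixed features and with or without that device, the output of the slot is within $O(K^{-1/8})$ of one fixed law.
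\end{remark}

\section{A Converse for All Transmission Schemes}\label{sec:conv}

The converse rests on the following property of weak signals. If the law of the received signal is nearly constant on a short part of a segment of targets, then it is nearly constant on the whole segment. The bound does not depend on the block length.

\begin{theorem}[Extrapolation of Privacy]\label{thm:extra}
There are absolute constants $c>0$ and $C\ge3$ with the following property. Consider any scheme with $K\ge16$ devices and peak energy
\begin{align}
E\le\frac{c}{\log K\,(\log\log K)^2}.\label{eq:weak}
\end{align}
Let $Q_0,Q_1$ be feature distributions, and let $P_\theta=P_{Q_\theta}$ with $Q_\theta=(1-\theta)Q_0+\theta Q_1$. Then, for every $\theta_0\in(0,1]$ and every integer $D\ge2$,
\begin{align}
\TV(P_0,P_1)\le\Big(\frac C{\theta_0}\Big)^D\sup_{0\le\theta\le\theta_0}\sqrt{\TV(P_0,P_\theta)}+K\,(CED)^{D/2}.\label{eq:extra}
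\end{align}
\end{theorem}

The proof, in Appendix \ref{app:extra}, has three steps. Small total variation forces the first $D$ cumulants of $\mathbf y$ to be nearly constant on $[0,\theta_0]$. These cumulants are polynomials in $\theta$, so they are nearly constant on $[0,1]$. Under \eqref{eq:weak}, they in turn control total variation. The last step is the hardest, because the cumulants are small only relative to the covariance of $\mathbf y$. We must show that interference from weak devices hides a perturbation about as well as Gaussian noise of the same covariance. The lattice mask of Section \ref{sec:main} shows that this fails once $E$ is a large multiple of $1/\log K$.

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:law} and \ref{thm:all}]
Let $Q_0$ be the point mass at an interior point of $\mathcal R_1$, and $Q_1$ the point mass at a point of $\mathcal R_2$. For some $\theta_0>0$, every $Q_\theta$ with $\theta\le\theta_0$ has label $1$. Consider a scheme with error and leakage at most $\delta\le1/4$. It has $\TV(P_0,P_1)\ge1/2$, while the supremum in \eqref{eq:extra} is at most $\sqrt\delta$.

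Let $\delta=K^{-b}$ and suppose that \eqref{eq:weak} holds. Take $D=\lfloor b\log K/(4\log(C/\theta_0))\rfloor$. The first term of \eqref{eq:extra} is at most $K^{-b/4}$. Since $D=\Theta(\log K)$ and $ED\to0$, the second term also tends to zero. This is a contradiction for large $K$, which proves Theorem \ref{thm:law}.

Now let $\delta_K\to0$, and suppose that $E\le K^{-b}$ for some $b>0$ and infinitely many $K$. For a fixed $D>\max(2,2/b)$, both terms of \eqref{eq:extra} tend to zero along these $K$. This contradiction proves Theorem \ref{thm:all}.
\end{proof}

\begin{remark}[Scope]
Silence is a valid encoder output, so the converse covers the feature-agnostic scheme and the local selection scheme of \cite{seif}. Its proof uses only that the $\mathbf s_k$ are independent and bounded, with laws affine in $\theta$. It therefore also covers multi-antenna servers and devices with different view distributions. It does not cover feedback from the server.
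\end{remark}

\begin{remark}[Superposition is necessary]
In our setting, the impossibility found in \cite{kurri} takes the following form. Over orthogonal links, given $U$, the law $P_\theta$ is a product of densities $q_{k,\theta}$ that are affine in $\theta$. Hence $|\sqrt{q_{k,\theta_0}}-\sqrt{q_{k,0}}|\ge\frac{\theta_0}2|\sqrt{q_{k,1}}-\sqrt{q_{k,0}}|$. Tensorizing the Hellinger distance gives $\TV(P_0,P_1)\le4\sqrt\delta/\theta_0$, at any energy.
\end{remark}

\section{Conclusions \& Future Work}\label{sec:concl}

We showed that wireless superposition lets keyless devices disclose the label of a target and nothing else. We also showed that this costs almost the entire energy gain of coherent combining.

The results are asymptotic, and the scheme needs very large networks. It relies on conditionally i.i.d.\ views, exact channel inversion, a known $p$, and hidden participation. Three questions remain open: whether the factor $(\log\log K)^2$ can be removed, whether polynomially small leakage is possible at this energy for all tasks and all $p$, and whether feedback reduces the energy.

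\appendices

\section{Proof of Theorem \ref{thm:scheme}}\label{app:scheme}

Each device sends at most one symbol of received amplitude at most $a$, so the peak energy is $E$.

\subsection{The Output of One Slot}

A slot of class $\ell$ has output $y=aB+w$. Here $aB$ is the sum of the masking signals, and $w$ is the sum of the noise and the remaining signals. The integer $B$ is a sum of $N$ independent variables that equal $-1,0,1$ with probabilities $p/4,\,1-p/2,\,p/4$. This law is log-concave, so the mass function $\mu$ of $B$ is unimodal. By Fourier inversion,
\[
\max_i\mu(i)\le\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-p\sin^2(t/2)\big)^Ndt\le\frac1{2\pi}\int_{\mathbb R}e^{-pNt^2/\pi^2}dt\le\frac1{\sqrt{pN}}.
\]
Consequently $\sum_i|\mu(i)-\mu(i+j)|\le2|j|/\sqrt{pN}$ for every integer $j$.

Let $g$ be the density of $w$. The density of $y$ is $\sum_i\mu(i)g(y-ai)$. Its $L^1$ distance from $\mu(\lfloor y/a\rfloor)\sum_ig(y-ai)$ is at most
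\[
\Ex\sum_i\big|\mu(i)-\mu(i+\lfloor w/a\rfloor)\big|\le\frac{2(J/2+1/a+1)}{\sqrt{pN}}.
\]
By Poisson summation,
\[
a\sum_ig(y-ai)=\sum_{r\in\mathbb Z}\Ex[e^{\ii r\omega w}]\,e^{-\ii r\omega y}.
\]
We have $|\Ex e^{\ii r\omega w}|\le\eta^{r^2}$, so the terms with $|r|\ge2$ total at most $3\eta^4$. By \eqref{eq:factor}, $\Ex e^{\ii\omega w}=\eta G_\ell(\mathbf f^*)$.

For $|z|\le1$, let $W_z$ be the probability law with density
\[
\frac{\mu(\lfloor y/a\rfloor)}a\Big(1+2\eta\operatorname{Re}\big(ze^{-\ii\omega y}\big)\Big).
\]
We have shown that the slot output is within $\kappa/n$ of $W_{G_\ell(\mathbf f^*)}$ in total variation. Different slots use different devices and are independent. Therefore
\begin{align}
\TV(P_Q,\widetilde P_Q)\le\kappa,\qquad\widetilde P_Q=\bigotimes_{\ell=1}^LW_{G_\ell(\mathbf f^*)}^{\otimes n_\ell}.\label{eq:ideal}
\end{align}

\subsection{Error and Leakage}

Let $Q$ have label $\ell^*$. Under $W_z$, the mean of $\cos(\omega y)$ is $\eta\operatorname{Re}z$. Thus under $\widetilde P_Q$, the average computed for class $\ell$ has mean within $1/4$ of $\mathbb I(\ell=\ell^*)$. A wrong decision requires some average to reach or cross $1/2$. By Hoeffding's inequality, this has probability at most $\exp(-n_\ell\eta^2\rho_\ell^2/32)\le e^{-A/32}$ for each class. Together with \eqref{eq:ideal}, this gives the error bound.

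Integrating over each period gives
\[
D_{\rm KL}(W_z\|W_{z'})\le\chi^2(W_z\|W_{z'})\le\frac{2\eta^2|z-z'|^2}{1-2\eta}\le4\eta^2|z-z'|^2.
\]
Let $P^{(\ell^*)}$ be the product in \eqref{eq:ideal} with $G_\ell(\mathbf f^*)$ replaced by $\rho_\ell\mathbb I(\ell=\ell^*)$. Then
\[
D_{\rm KL}(\widetilde P_Q\|P^{(\ell^*)})\le\sum_\ell4n_\ell\eta^2\rho_\ell^2\zeta^2\le8LA\zeta^2.
\]
By Pinsker's inequality, $\TV(P_Q,P^{(\ell^*)})\le2\zeta\sqrt{LA}+\kappa$. Since $P^{(\ell^*)}$ depends only on the label, the leakage bound follows. \hfill$\square$

\section{Proof of Lemma \ref{lem:ind}}\label{app:ind}

\textit{Part 1.} Let $F$ equal $0$ on $\mathcal R_\ell$ and $\log(\zeta/4)$ on the other sets. It is continuous on their compact union. By the Weierstrass theorem, some real polynomial $H$ satisfies $|e^H-e^F|\le\zeta/4$ there. Powers of linear forms span the polynomials \cite{pinkus}, and $H$ is not constant, so
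\[
H(\mathbf f)=H(\mathbf 0)+\sum_{i=1}^I\beta_i\ip{\mathbf u_i}{\mathbf f}^{j_i},\qquad I\ge1,\quad\beta_i\ne0,\quad\|\mathbf u_i\|=1,\quad j_i\ge1.
\]
As $M\to\infty$, the product $\Pi_M=\prod_i\big(1+\beta_i\ip{\mathbf u_i}{\mathbf f}^{j_i}/M\big)^M$ converges to $e^{H-H(\mathbf 0)}$ uniformly on $\mathcal B$. Moreover,
\[
1+\beta_ix^{j_i}/M=\prod_{t\in\mathbb C:\ t^{j_i}=-\beta_i/M}(1-tx),
\]
and these roots $t$ tend to zero. Since $1-p/2$ is an interior point of $\mathcal D_p$, each function $(1-p/2)(1-t\ip{\mathbf u_i}{\mathbf f})$ is a factor for large $M$. Put $J=M\sum_ij_i$. For large $M$, the product $(1-p/2)^J\Pi_M$ is then a $(J,\rho,\zeta)$-indicator with $\rho=(1-p/2)^Je^{-H(\mathbf 0)}\le1$.

\textit{Part 2.} By strict separation, there are $\Delta>0$ and real affine functions $g_{\ell'}$, $\ell'\ne\ell$, such that $|g_{\ell'}|\le1$ on $\mathcal B$, $g_{\ell'}\ge\Delta$ on $\mathcal R_\ell$, and $g_{\ell'}\le-\Delta$ on $\mathcal R_{\ell'}$. Let $M$ be the least odd integer with $e^{-M\Delta^2/2}\le\zeta/L$, and let
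\[
S(x)=\sum_{i>M/2}\binom Mi\Big(\frac{1+x}2\Big)^i\Big(\frac{1-x}2\Big)^{M-i}.
\]
Then $0\le S\le1$ on $[-1,1]$. By Hoeffding's inequality, $S\ge1-\zeta/L$ on $[\Delta,1]$ and $S\le\zeta/L$ on $[-1,-\Delta]$. Hence $\prod_{\ell'\ne\ell}S(g_{\ell'}(\mathbf f))$ is within $\zeta$ of $\mathbb I(\mathbf f\in\mathcal R_\ell)$ on the union of the sets.

Write $S(x)=S_0\prod_{i=1}^{M'}(x-z_i)$ with $1\le M'\le M$, and put $Z=|S_0|\prod_i(1+|z_i|)$. By Jensen's formula,
\[
|S_0|\prod_i\max(1,|z_i|)\le\max_{|z|=1}|S(z)|\le2^M.
\]
Thus $1=S(1)\le Z\le4^M$. The set $\mathcal D_p$ contains the disc of radius $r=(2p-1)/\sqrt2$ about zero. So each $\pm r(g_{\ell'}-z_i)/(1+|z_i|)$ is a factor. With suitable signs, the product of these factors over $i$ and $\ell'$ is $\rho\prod_{\ell'}S(g_{\ell'})$, where
\[
\rho=(r^{M'}/Z)^{L-1}\in\big[(r/4)^{ML},1\big].
\]
There are at most $ML$ factors, and $M=O(\log(1/\zeta))$. \hfill$\square$

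\section{Proof of Theorem \ref{thm:extra}}\label{app:extra}

\subsection{Preliminaries}

Throughout, $a=\sqrt E$. We identify a homogeneous polynomial of degree $j$ on $\mathbb R^n$ with the symmetric tensor $T$ for which $T(\mathbf t)=\ip T{\mathbf t^{\otimes j}}$. Symmetrization is a contraction, so products of polynomials satisfy $\|TT'\|\le\|T\|\|T'\|$. For a power series $F$, we write $F_j$ for its part of degree $j$.

For a positive definite $\mathbf S$, let $\|T\|_{\mathbf S}=\|(\mathbf S^{-1/2})^{\otimes j}T\|$. If $\mathbf S'\succeq\mathbf S/4$, then $\|T\|_{\mathbf S'}\le2^j\|T\|_{\mathbf S}$.

Let $\varphi_s$ be the density of $\mathcal N(\mathbf 0,s\mathbf I)$. The Hermite polynomials $T(\nabla)\varphi_s/\varphi_s$ of different degrees are orthogonal in $L^2(\varphi_s)$, and
\begin{align}
\|T(\nabla)\varphi_s\|_1\le\|T(\nabla)\varphi_s/\varphi_s\|_{L^2(\varphi_s)}=s^{-j/2}\sqrt{j!}\,\|T\|.\label{eq:hermite}
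\end{align}

Let $M(\mathbf t)=\Ex e^{\ip{\mathbf t}{\mathbf s}}$ with $\|\mathbf s\|\le a$. Then
\begin{align}
\|M_j\|\le a^j/j!,\qquad\|(1/M)_j\|\le3(2a)^j.\label{eq:mgf}
\end{align}
Indeed, expanding $1/M=\sum_i(1-M)^i$ bounds $\|(1/M)_j\|$ by the coefficient of $z^j$ in $1/(2-e^{az})$. This series has nonnegative coefficients and is below $3$ at $z=1/(2a)$.

The Appell tensors $\mathsf A_j$ of a random vector $\mathbf y$ are defined by the formal expansion
\[
\frac{e^{\ip{\mathbf t}{\mathbf y}}}{\Ex e^{\ip{\mathbf t}{\mathbf y}}}=\sum_{j\ge0}\ip{\mathsf A_j(\mathbf y)}{\mathbf t^{\otimes j}}.
\]
They satisfy $\mathsf A_0=1$ and $\Ex\mathsf A_j(\mathbf y)=0$ for $j\ge1$. We need two lemmas, proved in Appendices \ref{app:appell} and \ref{app:smooth}.

\begin{lemma}[Polynomial Tests]\label{lem:appell}
Let $\mathbf y$ be the sum of a Gaussian vector and finitely many vectors of norm at most $a$, all independent. Suppose that $\operatorname{Cov}(\mathbf y)\preceq\mathbf I$ and $ja^2\le1$. Then every symmetric $T$ of order $j$ satisfies $\Ex\ip T{\mathsf A_j(\mathbf y)}^2\le64^j\|T\|^2/j!$.
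\end{lemma}

\begin{lemma}[Smoothing by Interference]\label{lem:smooth}
Assume $K\ge16$ and \eqref{eq:weak}. Let $\mathbf m\sim\mathcal N(\mathbf 0,\mathbf I)$ and $\mathbf s_1,\dots,\mathbf s_K$ be independent, with $\|\mathbf s_k\|^2\le E$. Let $\mathbf m+\sum_k\mathbf s_k$ have density $q$ and covariance $\bm\Sigma$. Then every symmetric $T$ of order $j\ge1$ satisfies
\[
\|T(\nabla)q\|_1\le C^j\sqrt{j!}\,\Big(\|T\|_{\bm\Sigma}+Ke^{-1/(35E)}\|T\|\Big).
\]
\end{lemma}

\subsection{Setup}

First fix the value of $U$. Let $\delta_i=\TV(P_0,P_{i\theta_0/D})$ and
\[
\alpha=\Big(\frac{108e}{\theta_0}\Big)^D\sum_{i=1}^D\sqrt{\delta_i}.
\]
We will prove that
\begin{align}
\TV(P_0,P_1)\le C^D\alpha+K(CED)^{D/2}.\label{eq:goal}
\end{align}
The total variation between laws of $(U,\mathbf y)$ is the average of the conditional total variations. So averaging \eqref{eq:goal} over $U$, with Jensen's inequality and $D\le2^D$, gives \eqref{eq:extra}. We may assume that $\alpha\le1/20$ and that $ED$ is below a small absolute constant, since otherwise \eqref{eq:goal} is trivial.

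The signals $\mathbf s_k$ are independent, with laws $\nu_{k,\theta}=(1-\theta)\nu_{k,0}+\theta\nu_{k,1}$. Let $M_{k,\theta}$ be their moment generating functions, and put
\[
\Lambda_\theta=\sum_k\log M_{k,\theta},\qquad\bm\Sigma_\theta=\operatorname{Cov}_\theta(\mathbf y)=\mathbf I+2(\Lambda_\theta)_2,\qquad\mathbf S=2\bm\Sigma_{1/2}.
\]
The covariance of a mixture is concave in the mixing weight. Hence $\mathbf S\succeq\bm\Sigma_\theta+\bm\Sigma_{1-\theta}\succeq\bm\Sigma_\theta\succeq\mathbf I$ for all $\theta\in[0,1]$. For a power series $F$, write $|F|_j=\sqrt{j!}\,\|F_j\|_{\mathbf S}$.

\subsection{From Total Variation to Cumulants}

Fix $\theta=i\theta_0/D$. Let $R=\exp(\Lambda_\theta-\Lambda_0)$ and $r=\max_{1\le j\le D}|R|_j$. In this step we replace $\mathbf y$ by $\mathbf S^{-1/2}\mathbf y$. This turns $\|\cdot\|_{\mathbf S}$ into the Frobenius norm, and Lemma \ref{lem:appell} then applies under both $P_0$ and $P_\theta$.

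Let $\mathsf A^0_j$ and $\mathsf A^\theta_j$ be the two families of Appell tensors. By their definition,
\[
\mathsf A_j^0=\sum_{u=0}^j\mathsf A_u^\theta\,R_{j-u}.
\]
Fix $1\le j\le D$ with $R_j\ne0$, and consider the test $g=\ip T{\mathsf A_j^0(\mathbf y)}$ with $T=\sqrt{j!}\,R_j/\|R_j\|$. Then $\Ex_0g=0$ and $\Ex_\theta g=|R|_j$. Lemma \ref{lem:appell} gives $\|g\|_{L^2(P_0)}\le8^j$. Applied to the contractions of $T$ with $R_{j-u}$, it also gives
\[
\|g\|_{L^2(P_\theta)}\le\sum_{u=0}^j8^u\binom ju^{1/2}|R|_{j-u}\le9^j\max(1,r).
\]
By the Cauchy--Schwarz inequality,
\[
|R|_j=\Ex_\theta g-\Ex_0g\le\sqrt{2\delta_i}\,\big(\Ex_0g^2+\Ex_\theta g^2\big)^{1/2}\le2\cdot9^D\sqrt{\delta_i}\,\max(1,r).
\]
Since $\alpha\le1/20$, we have $2\cdot9^D\sqrt{\delta_i}\le2^{-D}$. It follows that $r\le2\cdot9^D\sqrt{\delta_i}\le2^{-D}$.

Now expand $\log R$ in powers of $R-1$. Its part of degree $j$ is a sum over the $2^{j-1}$ compositions $j=j_1+\dots+j_u$ into positive parts, with coefficients $\pm1/u$. Each term satisfies
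\[
|R_{j_1}\cdots R_{j_u}|_j\le\Big(\frac{j!}{j_1!\cdots j_u!}\Big)^{1/2}r^u\le u^{D/2}r^u\le r\,(2^{D/2}r)^{u-1}\le r.
\]
Therefore
\begin{align}
|\Lambda_{i\theta_0/D}-\Lambda_0|_j\le18^D\sqrt{\delta_i},\qquad1\le i,j\le D.\label{eq:nodes}
\end{align}

\subsection{Extrapolating the Cumulants}

The series $M_{k,\theta}-1$ is affine in $\theta$ and has no constant term in $\mathbf t$. So $(\Lambda_\theta)_j$ is a polynomial in $\theta$ of degree at most $j$. On the complex disc $|\theta|\le2$, the Lagrange basis polynomials for the nodes $i\theta_0/D$, $0\le i\le D$, are bounded by
\[
\frac{(3D/\theta_0)^D}{i!\,(D-i)!}\le\Big(\frac{6e}{\theta_0}\Big)^D.
\]
By Cauchy's estimate, their derivatives obey the same bound on $[0,1]$. With \eqref{eq:nodes}, this gives
\begin{align}
|\Lambda_\theta-\Lambda_0|_j\le\alpha,\qquad|\partial_\theta\Lambda_\theta|_j\le\alpha\qquad(0\le\theta\le1,\ 1\le j\le D).\label{eq:cum}
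\end{align}
The case $j=2$ yields $\|\bm\Sigma_\theta-\mathbf S/2\|_{\mathbf S}\le2\sqrt2\,\alpha<1/4$. Hence
\begin{align}
\bm\Sigma_\theta\succeq\mathbf S/4\qquad(0\le\theta\le1).\label{eq:cov}
\end{align}

\subsection{From Cumulants to Total Variation}

Fix $\theta\in[0,1]$ and let $q_\theta$ be the density of $\mathbf y$. Let $T_k$ be the Taylor polynomial of degree $D$ of $\partial_\theta M_{k,\theta}/M_{k,\theta}$. It has no constant term. Arguing as for \eqref{eq:mgf}, with the series $2(e^{az}-1)/(2-e^{az})$, gives $\|(T_k)_j\|\le4(2a)^j$.

The sum $T=\sum_kT_k$ is the Taylor polynomial of $\partial_\theta\Lambda_\theta$. The difference $\partial_\theta q_\theta-T(-\nabla)q_\theta$ is the sum over $k$ of the functions
\[
e_k=(\nu_{k,1}-\nu_{k,0})*\varphi_1-\nu_{k,\theta}*T_k(-\nabla)\varphi_1,
\]
each convolved with the laws of the other signals. The Laplace transform of $e_k$ is $F(\mathbf t)e^{\|\mathbf t\|^2/2}$, where $F=\partial_\theta M_{k,\theta}-T_kM_{k,\theta}$. We have $F_j=0$ for $j\le D$. For $j>D$,
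\[
\|F_j\|\le\frac{2a^j}{j!}+\sum_{u=1}^D4(2a)^u\frac{a^{j-u}}{(j-u)!}\le\frac{10\cdot2^Da^j}{(j-D)!}.
\]
Since $j!\le2^jD!\,(j-D)!$, it follows that
\[
\sum_{j>D}\sqrt{j!}\,\|F_j\|\le10\,(8ED)^{D/2}\sum_{u\ge1}\frac{(\sqrt2a)^u}{\sqrt{u!}}\le(CED)^{D/2}.
\]
By \eqref{eq:hermite}, the series $\sum_jF_j(-\nabla)\varphi_1$ converges in $L^2(1/\varphi_1)$. Its sum has the same Laplace transform as $e_k$, and so equals $e_k$. Thus $\|e_k\|_1\le(CED)^{D/2}$, and
\begin{align}
\|\partial_\theta q_\theta-T(-\nabla)q_\theta\|_1\le K(CED)^{D/2}.\label{eq:tail}
\end{align}

For $j\le D$, \eqref{eq:cum} and \eqref{eq:cov} give $\sqrt{j!}\,\|(T)_j\|_{\bm\Sigma_\theta}\le2^j\alpha$. Also $\sqrt{j!}\,\|(T)_j\|\le4K(4ED)^{j/2}\le4K$. Applying Lemma \ref{lem:smooth} to each degree gives
\begin{align}
\|T(-\nabla)q_\theta\|_1\le C^D\alpha+C^DK^2e^{-1/(35E)}.\label{eq:head}
\end{align}
Since $ED$ and $E\log K$ are small, the last term is at most $e^{-1/(70E)}$. This is at most $(35ED/e)^{D/2}$, because $e^{-x}\le(D/(2ex))^{D/2}$ for all $x>0$. Adding \eqref{eq:tail} and \eqref{eq:head} and integrating over $\theta\in[0,1]$ proves \eqref{eq:goal}. \hfill$\square$

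\section{Proof of Lemma \ref{lem:appell}}\label{app:appell}

The case $j=0$ is trivial, so let $j\ge1$. The quantity to be bounded is a polynomial in finitely many moments of $\mathbf y$, and it is unchanged by translating $\mathbf y$. A centered Gaussian vector is a limit, in all moments, of sums of small independent vectors with the same total covariance. We may therefore assume that $\mathbf y=\sum_k\mathbf z_k$, where the $\mathbf z_k$ are independent and centered, with $\|\mathbf z_k\|\le2a$.

Let $M_k$ and $\mathsf A_{k,r}$ be the moment generating function and the Appell tensors of $\mathbf z_k$. For a symmetric tensor $V$ of order $r\ge1$,
\[
\ip V{\mathsf A_{k,r}}=\sum_{i=0}^r\frac1{i!}\ip V{\mathbf z_k^{\otimes i}\otimes(1/M_k)_{r-i}}.
\]
The left side has mean zero and the term $i=0$ is constant. Dropping that term can only increase the second moment. Let $V\mathbf z_k$ denote the contraction of one index. By \eqref{eq:mgf}, the remaining terms total at most
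\[
\|V\mathbf z_k\|\sum_{i=1}^r\frac{(2a)^{i-1}}{i!}\,3(4a)^{r-i}\le4(4a)^{r-1}\|V\mathbf z_k\|
\]
in absolute value. Since $\operatorname{Cov}(\mathbf y)\preceq\mathbf I$, we have $\sum_k\Ex\|V\mathbf z_k\|^2\le\|V\|^2$. Viewing tensors as vectors, we obtain
\begin{align}
\bm\Xi_r\triangleq\sum_k\Ex\big[\mathsf A_{k,r}\mathsf A_{k,r}^{\mathsf T}\big]\preceq16^ra^{2r-2}\,\mathbf I.\label{eq:xi}
\end{align}

The generating functions of independent summands multiply, so
\[
\ip T{\mathsf A_j(\mathbf y)}=\sum_{u=1}^j\ \sum_{k_1<\dots<k_u}\ \sum_{\substack{r_1+\dots+r_u=j\\ r_l\ge1}}\ip T{\mathsf A_{k_1,r_1}\otimes\dots\otimes\mathsf A_{k_u,r_u}}.
\]
Terms with different sets $\{k_1,\dots,k_u\}$ are orthogonal. Apply Cauchy--Schwarz to the innermost sum, which has at most $2^j$ terms. By the symmetry of $T$, the resulting sum over increasing tuples is $1/u!$ times the sum over distinct tuples. Using independence and \eqref{eq:xi},
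\begin{align*}
\Ex\ip T{\mathsf A_j(\mathbf y)}^2
&\le2^j\sum_u\frac1{u!}\sum_{r_1+\dots+r_u=j}\ip T{(\bm\Xi_{r_1}\otimes\dots\otimes\bm\Xi_{r_u})T}\\
&\le32^j\|T\|^2\sum_u\binom{j-1}{u-1}\frac{a^{2(j-u)}}{u!}.
\end{align*}
Since $a^2\le1/j$, we have $a^{2(j-u)}/u!\le1/j!$, and the lemma follows. \hfill$\square$

\section{Proof of Lemma \ref{lem:smooth}}\label{app:smooth}

We reduce to signals of the form $\pm\mathbf v_k$, remove the high frequencies of the noise, and then trade derivatives along the $\mathbf v_k$ for products of the random signs. Fourier transforms are taken with the kernel $e^{\ii\ip{\bm\xi}{\mathbf y}}$.

\subsection{Auxiliary Results}

\begin{lemma}[Matrix Bernstein Inequality {\cite[Thm.~7.7.1]{tropp}}]\label{lem:bern}
Let $\mathbf X_k$ be finitely many independent, centered, symmetric random matrices with $\lambda_{\max}(\mathbf X_k)\le B$. Let $\mathbf V\succeq\sum_k\Ex\mathbf X_k^2$ and $v=\lambda_{\max}(\mathbf V)>0$. For $t\ge\sqrt v+B/3$,
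\[
\Pr\Big(\lambda_{\max}\Big(\sum_k\mathbf X_k\Big)\ge t\Big)\le\frac{4\operatorname{tr}\mathbf V}v\exp\Big(-\frac{t^2/2}{v+Bt/3}\Big).
\]
\end{lemma}

\begin{lemma}[Wills Functional Bound \cite{mcmullen,vitale}]\label{lem:wills}
For a finite set $\mathcal F\subset\mathbb R^n$ and $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I)$,
\[
\int\max_{\mathbf u\in\mathcal F}\varphi_1(\mathbf z-\mathbf u)\,d\mathbf z\le\exp\Big(\Ex\max_{\mathbf u\in\mathcal F}\ip{\mathbf g}{\mathbf u}\Big).
\]
\end{lemma}

The next lemma is the only source of the factor $(\log\log K)^2$. Its cutoff follows the classical construction in \cite[Sec.~1.3]{hormander}.

\begin{lemma}\label{lem:mult}
Assume $K\ge16$ and \eqref{eq:weak}, and put $w=\sqrt{6E\log K}$. Let $b_0(x)=x$ and $b_1(x)=x\cot x$. For $\sigma\in\{0,1\}$, there is $\mu_\sigma:\mathbb R\to\mathbb C$ such that
\[
b_\sigma(x)=\int e^{\ii tx}\mu_\sigma(t)\,dt\quad(|x|\le1),\qquad\int\min\big(e^{w|t|},K\big)\,|\mu_\sigma(t)|\,dt\le C.
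\]
\end{lemma}

\begin{proof}
Let $r_0=\lceil\log K\rceil$ and $H=1+\log r_0$. If $c$ in \eqref{eq:weak} is small, then $w\le1/(4eH)$. Let $\chi$ be the convolution of the indicator of $[-\frac32,\frac32]$ with centered uniform densities of half-widths $\frac18$, $\frac18$, and $1/(4rH)$ for $r=1,\dots,r_0$. The half-widths sum to at most $\frac12$. So $\chi=1$ on $[-1,1]$, and $\chi=0$ outside $[-2,2]$.

The derivative of a uniform density of half-width $h$ is a signed measure of total variation norm $1/h$. Hence $|\chi^{(r+i)}|\le64(4H)^rr!$ for $0\le r\le r_0$ and $0\le i\le2$. Each $b_\sigma$ is analytic and bounded within distance $3/4$ of $[-2,2]$, so $|b_\sigma^{(r+i)}|\le C2^rr!$ on $[-2,2]$. By the Leibniz rule, $|(b_\sigma\chi)^{(r+i)}|\le C(4H)^rr!$.

Let $\mu_\sigma$ be the inverse Fourier transform of $b_\sigma\chi$. Integration by parts gives
\[
(1+t^2)\,|t|^r\,|\mu_\sigma(t)|\le C(4H)^rr!,\qquad0\le r\le r_0.
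\]
Choose $r=\min(r_0,\lfloor|t|/(4eH)\rfloor)$. Then $|\mu_\sigma(t)|\le Ce^{-r}/(1+t^2)$, while $\min(e^{w|t|},K)\le e^{r+1}$. Integrating over $t$ completes the proof.
\end{proof}

\subsection{Reduction to Random Signs}

Let $\mathbf s_k'$ be independent copies of the $\mathbf s_k$, let $\mathbf v_k=(\mathbf s_k-\mathbf s'_k)/2$, and let $\varepsilon_k$ be independent uniform signs. Then $\|\mathbf v_k\|\le a$, and $(\mathbf s_k+\mathbf s_k')/2+\varepsilon_k\mathbf v_k$ has the law of $\mathbf s_k$. So $q$ is a mixture of translates of densities $\varphi_1*\varrho$, where $\varrho$ is the law of $\sum_k\varepsilon_k\mathbf v_k$ for fixed $\mathbf v_1,\dots,\mathbf v_K$. Put $\bm\Gamma=\mathbf I+\sum_k\mathbf v_k\mathbf v_k^{\mathsf T}$.

Let $\mathbf w_k=\bm\Sigma^{-1/2}\mathbf v_k$ and $\mathbf W=\sum_k\Ex\mathbf w_k\mathbf w_k^{\mathsf T}=(\mathbf I-\bm\Sigma^{-1})/2$. Apply Lemma \ref{lem:bern} with
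\[
\mathbf X_k=\Ex\mathbf w_k\mathbf w_k^{\mathsf T}-\mathbf w_k\mathbf w_k^{\mathsf T},\qquad B=E,\qquad\mathbf V=E\big(\mathbf W+\tfrac12\mathbf e\mathbf e^{\mathsf T}\big),\qquad t=\tfrac14,
\]
where $\mathbf e$ is any unit vector. Here $E/2\le v\le E$ and $\operatorname{tr}\mathbf V\le E(KE+\frac12)$. Outside an event of probability at most $8Ke^{-1/(35E)}$, we get
\[
\bm\Sigma^{-1/2}\bm\Gamma\bm\Sigma^{-1/2}\succeq\bm\Sigma^{-1}+\mathbf W-\mathbf I/4\succeq\mathbf I/4,
\]
and hence $\|T\|_{\bm\Gamma}\le2^j\|T\|_{\bm\Sigma}$. On the exceptional event we use the bound $\|T(\nabla)\varphi_1*\varrho\|_1\le\sqrt{j!}\,\|T\|$ from \eqref{eq:hermite}. It therefore suffices to prove, for fixed vectors $\mathbf v_k$ of norm at most $a$, that
\begin{align}
\|T(\nabla)\varphi_1*\varrho\|_1\le C^j\sqrt{j!}\,\Big(\|T\|_{\bm\Gamma}+\sqrt K\,e^{-1/(12E)}\|T\|\Big).\label{eq:signs}
\end{align}

\subsection{Removing High Frequencies}

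Write $\varphi=\varphi_{1/3}$, so that $\varphi_1=\varphi*\varphi*\varphi$. Let $\psi=\sqrt\varphi$. The squared modulus of its unitary Fourier transform is the density of $\mathcal N(\mathbf 0,\frac34\mathbf I)$. Let $\widetilde\psi$ be obtained by restricting this transform to
\[
\Omega=\{\bm\xi:\ |\ip{\bm\xi}{\mathbf v_k}|\le\tfrac12\text{ for all }k\}.
\]
By Plancherel's theorem and the Gaussian tail bound, $\|\psi-\widetilde\psi\|_{L^2}^2\le2Ke^{-1/(6E)}$. The function $g=|\widetilde\psi|^2$ thus satisfies
\[
\|g\|_1\le1,\qquad\|\varphi-g\|_1\le2\sqrt{2K}\,e^{-1/(12E)}.
\]
Its Fourier transform vanishes unless $|\ip{\bm\xi}{\mathbf v_k}|\le1$ for all $k$.

By \eqref{eq:hermite}, replacing one factor $\varphi$ by $g$ changes $T(\nabla)\varphi_1*\varrho$ by at most $3^{j/2}\sqrt{j!}\,\|T\|\,\|\varphi-g\|_1$ in $L^1$. This accounts for the second term of \eqref{eq:signs}. It remains to show that
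\begin{align}
\|(T(\nabla)\varphi)*\varphi*\varrho*g\|_1\le C^j\sqrt{j!}\,\|T\|_{\bm\Gamma}.\label{eq:band}
\end{align}

\subsection{Trading Derivatives for Signs}

Let $\mathbf U=[\mathbf I,\mathbf v_1,\dots,\mathbf v_K]$, so that $\mathbf U\mathbf U^{\mathsf T}=\bm\Gamma$. The symmetric tensor $Z=(\mathbf U^{\mathsf T}\bm\Gamma^{-1})^{\otimes j}T$ satisfies $\|Z\|=\|T\|_{\bm\Gamma}$ and $T(\mathbf t)=\ip Z{(\mathbf U^{\mathsf T}\mathbf t)^{\otimes j}}$. Group its entries by the number $u$ of indices that refer to the columns $\mathbf v_k$. This gives
\begin{align}
T(\mathbf t)=\sum_{u=0}^j\binom ju\sum_{\mathbf k\in[K]^u}Z_{\mathbf k}(\mathbf t)\prod_{l=1}^u\ip{\mathbf v_{k_l}}{\mathbf t},\qquad\sum_{\mathbf k\in[K]^u}\|Z_{\mathbf k}\|^2\le\|T\|_{\bm\Gamma}^2,\label{eq:rep}
\end{align}
where each $Z_{\mathbf k}$ is homogeneous of degree $j-u$.

Let $\mathcal S(\mathbf k)$ be the set of entries of $\mathbf k$. Define the \textit{pattern} $\bm\sigma\in\{0,1\}^u$ of $\mathbf k$ by setting $\sigma_l=1$ exactly when position $l$ is the first occurrence of $k_l$. For $\mathcal S\subset[K]$, let $\varepsilon_{\mathcal S}=\prod_{k\in\mathcal S}\varepsilon_k$, and define the signed measure
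\[
\varrho_{\mathcal S}(\cdot)=\Ex\Big[\varepsilon_{\mathcal S}\,\mathbb I\Big(\sum_k\varepsilon_k\mathbf v_k\in\cdot\Big)\Big].
\]
With $\vartheta_k=\ip{\bm\xi}{\mathbf v_k}$, its Fourier transform is $\prod_{k\in\mathcal S}(\ii\sin\vartheta_k)\prod_{k\notin\mathcal S}\cos\vartheta_k$. Since $\vartheta\cos\vartheta=b_1(\vartheta)\sin\vartheta$, we have
\begin{align}
\widehat\varrho(\bm\xi)\prod_{l=1}^u(-\ii\vartheta_{k_l})=\gamma_{\bm\sigma}\,\widehat\varrho_{\mathcal S(\mathbf k)}(\bm\xi)\prod_{l=1}^ub_{\sigma_l}(\vartheta_{k_l})\label{eq:trade}
\end{align}
on the support of $\widehat g$, where $\gamma_{\bm\sigma}$ has modulus one and depends only on the pattern.

On that support $|\vartheta_k|\le1$, so Lemma \ref{lem:mult} writes each $b_{\sigma_l}(\vartheta_{k_l})$ as a superposition of translations along $\mathbf v_{k_l}$. Comparing Fourier transforms by means of \eqref{eq:rep} and \eqref{eq:trade}, we obtain
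\begin{align}
(T(\nabla)\varphi)*\varphi*\varrho*g=\sum_{u=0}^j\binom ju\sum_{\bm\sigma}\gamma_{\bm\sigma}\int_{\mathbb R^u}(\Psi_{\bm\sigma,t}*g)\prod_{l=1}^u\mu_{\sigma_l}(t_l)\,dt,\label{eq:super}
\end{align}
where
\[
\Psi_{\bm\sigma,t}=\sum_{\mathbf k\text{ with pattern }\bm\sigma}(Z_{\mathbf k}(\nabla)\varphi)*\varphi_{\mathbf k,t}*\varrho_{\mathcal S(\mathbf k)},\qquad\varphi_{\mathbf k,t}(\mathbf z)=\varphi\Big(\mathbf z-\sum_lt_l\mathbf v_{k_l}\Big).
\]

\subsection{Using Orthogonality of the Signs}

Let $\mathbf z'\sim\varphi$ be independent of the signs, and let $Y_{\mathbf k}=(Z_{\mathbf k}(\nabla)\varphi/\varphi)(\mathbf z')$. The function $\Psi_{\bm\sigma,t}$ is the density of the image of a signed measure on $(\mathbf z,\mathbf z',\varepsilon)$ under the map to $\mathbf z+\mathbf z'+\sum_k\varepsilon_k\mathbf v_k$. Taking an image does not increase the total variation norm, so
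\[
\|\Psi_{\bm\sigma,t}\|_1\le\int\Ex\Big|\sum_{\mathbf k\text{ with pattern }\bm\sigma}\varphi_{\mathbf k,t}(\mathbf z)\,Y_{\mathbf k}\,\varepsilon_{\mathcal S(\mathbf k)}\Big|\,d\mathbf z.
\]
The $\varepsilon_{\mathcal S}$ are orthonormal, and at most $u^u\le3^uu!$ tuples share the same set $\mathcal S(\mathbf k)$. By \eqref{eq:hermite} and \eqref{eq:rep}, the second moment of the sum is at most
\[
3^uu!\cdot3^{j-u}(j-u)!\,\|T\|_{\bm\Gamma}^2\max_{\mathbf k}\varphi_{\mathbf k,t}(\mathbf z)^2.
\]
Hence
\[
\|\Psi_{\bm\sigma,t}\|_1\le3^{j/2}\sqrt{j!}\,\|T\|_{\bm\Gamma}\int\max_{\mathbf k\in[K]^u}\varphi_{\mathbf k,t}(\mathbf z)\,d\mathbf z.
\]

For each $l$ with $e^{w|t_l|}>K$, bound the maximum over $k_l$ by a sum of $K$ terms. To the remaining indices apply Lemma \ref{lem:wills}, after scaling by $\sqrt3$. Since $\Ex\max_k\ip{\mathbf g}{t_l\mathbf v_k}\le|t_l|\sqrt{2E\log K}$, this yields
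\[
\int\max_{\mathbf k\in[K]^u}\varphi_{\mathbf k,t}(\mathbf z)\,d\mathbf z\le\prod_{l=1}^u\min\big(e^{w|t_l|},K\big).
\]
By Lemma \ref{lem:mult} and $\|g\|_1\le1$, each integral in \eqref{eq:super} has $L^1$ norm at most $C^u3^{j/2}\sqrt{j!}\,\|T\|_{\bm\Gamma}$. The weights of these integrals total at most $\sum_u\binom ju2^u=3^j$. This proves \eqref{eq:band}, and with it Lemma \ref{lem:smooth}. \hfill$\square$

\end{document}
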